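\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\bO}{{\bm\Omega}}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\eps}{\varepsilon}

\title{Two-sample Behrens--Fisher problems for high-dimensional data:
the shifted null reference at prescribed significance levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The power of a squared-norm test for two high-dimensional means is often predicted by shifting its Gaussian null reference. Let $\Delta$ be the covariance-weighted signal energy divided by the trace of the squared covariance. Wang (2026) showed that, for small $\Delta$, the prediction error maximized over all significance levels lies between multiples of $\Delta^2$ and $\Delta^{1/4}$. We strengthen this theorem to statements at prescribed levels. For every dimension, covariance and level, the fourth powers of the true and predicted type II errors differ by at most $154\Delta$, and their largest difference has exact order $\min(1,\Delta)$. The prediction error is therefore at most linear in $\Delta$, for all spectra, whenever the predicted power stays away from one. Matching linear lower bounds hold at one level for signals below an explicit threshold, along the local power curve at every level, and at finitely many preassigned levels for an individual signal. In particular, $\Delta\to0$ is necessary and sufficient for a correct local power curve at any single level. We also find the exact worst-case Kolmogorov error for all sufficiently small and all sufficiently large $\Delta$.
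\end{abstract}

\section{Introduction}
In the two-sample Behrens--Fisher problem, two mean vectors are compared while the covariance matrices are allowed to differ. When there are many variables, a standard choice of statistic is the squared norm of the difference of the sample means \citep{BS,CQ}. The normal-reference approach approximates its law by the one it would have for Gaussian data \citep{Zhang}. If $\bth$ and $\bO$ are the mean and covariance of the normalized difference, this is the law of
\begin{equation}\label{eq:decomp}
 T_\bth^*=\|\bm G+\bth\|^2=\|\bm G\|^2+2\bth^\top\bm G+\|\bth\|^2,
 \qquad \bm G\sim N(\bm0,\bO).
\end{equation}
The usual local power formulas omit the middle term and so replace $T_\bth^*$ by the shifted null variable $T_0^*+\|\bth\|^2$. They are derived under the assumption that
\[
 \Delta_\bth=\bth^\top\bO\bth/\tr(\bO^2)
\]
tends to zero \citep{Zhang,WX}.

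\citet[Theorem 3.1]{Wang} proved that this assumption is also necessary if the whole distribution is to be approximated. Writing $d_\bth$ for the Kolmogorov distance between $T_\bth^*$ and $T_0^*+\|\bth\|^2$, that theorem gives
\begin{equation}\label{eq:wang}
 \frac{\Delta_\bth^2}{60+120\Delta_\bth+24\Delta_\bth^2}
 \le d_\bth\le\min\{1/2,\,C\Delta_\bth^{1/4}\}.
\end{equation}
The upper rate comes from \citet{Kosov}. Wang showed that its exponent is optimal, and obtained exponents $3/4$ and $1$ under conditions that spread out the spectrum. The distance $d_\bth$ is the largest power error over all significance levels, whereas a test is run at one level. Inequality \eqref{eq:wang} gives no lower bound at a prescribed level, as Wang points out. It also leaves open whether the slow rate $\Delta_\bth^{1/4}$ can affect a power calculation at, say, $80\%$.

We address both questions without conditions on the spectrum. Theorem~\ref{thm:main} shows that $\min(1,\Delta_\bth)$ is, up to absolute constants, the uniform distance between the \emph{fourth powers} of the two distribution functions. Its upper bounds imply all three of the rates just mentioned. They also show that the error is $O(\Delta_\bth)$ unless the predicted power approaches one. The theorem further gives the sign of the error and an explicit linear lower bound at one level, provided the critical value exceeds $\E T_\bth^*+2\lambda_{\max}(\bO)$. The coefficient $2$ is optimal.

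Below this threshold the error can vanish at a particular level and signal. Theorems~\ref{thm:curve} and~\ref{thm:finite} show that such agreement is isolated, uniformly over dimensions and spectra. As a consequence, the supremum over levels can be removed from the criterion $\Delta_\bth\to0$ for local power curves, and from the spectral diffuseness criterion of \citet[Corollary 3.3]{Wang}. Finally, Theorem~\ref{thm:exact} replaces the right side of \eqref{eq:wang} by the exact worst-case value when $\Delta_\bth$ is small or large.

Related work on Gaussian quadratic forms includes the ball comparisons of \citet{GNSU} and the density and concentration bounds of \citet{BNU}, \citet{CK} and \citet{Zhilova}. Their main estimates are uniform in the threshold, while ours follow the error at each threshold. Several of our tools are classical. Inversion along a contour through a saddlepoint goes back to \citet{Daniels}, and tilted contours for quadratic forms were used by \citet{Rice}. We control such a contour by an elementary inequality involving the cube roots of unity. Differentiating along a path of quadratic forms and then locating a mode is the method of \citet{SB}; see also \citet{Yu}, who combines it with likelihood ratio ordering, and \citet{Hallman}. These papers treat central forms. We also use the integral equation of \citet{Steutel}, which underlies the study of modes in \citet{SY}. Our log-concavity lemma is related to the criteria of \citet{Yamazato}. The centered Poisson perturbation in Lemma~\ref{lem:left} and the two extremal configurations in Theorem~\ref{thm:exact} appear in \citet{Wang}; what we add is that these configurations are exact maximizers.

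Section~\ref{sec:setup} fixes the notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their limits. The appendices contain the proofs.

\section{Test statistic and shifted null reference}\label{sec:setup}
For $i=1,2$, let $\bm Y_{i1},\ldots,\bm Y_{in_i}\in\mathbb R^p$ be a random sample with mean $\bm\mu_i$ and covariance $\bm\Sigma_i$, the two samples being independent. With $n=n_1+n_2$, put
\[
 T=\frac{n_1n_2}{n}\|\bar{\bm Y}_1-\bar{\bm Y}_2\|^2,\qquad
 \bth=\sqrt{\frac{n_1n_2}{n}}(\bm\mu_1-\bm\mu_2),\qquad
 \bO=\frac{n_2\bm\Sigma_1+n_1\bm\Sigma_2}{n}.
\]
For Gaussian samples, $T$ has the law of $T_\bth^*$ in \eqref{eq:decomp}. We assume only that $\bO\ne\bm0$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and set
\[
 A_k=\sum_{j\ge k}\lambda_j^2,\qquad A=A_1,\qquad
 r=\frac{\lambda_1}{\sqrt A},\qquad
 \kappa_\bth=\frac{\|\bth\|^2}{\sqrt{2A}}.
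\]
Then $\Delta_\bth\le\sqrt2\,r\kappa_\bth$, with equality along a leading eigenvector. A sequence of signals is called local if $\kappa_\bth$ is bounded.

Let $q_\alpha$ be the $(1-\alpha)$ quantile of $T_0^*$. The reference power, its shifted-null prediction and the prediction error are
\[
 \beta_\alpha(\bth)=\Pr(T_\bth^*>q_\alpha),\qquad
 \tb_\alpha(\bth)=\Pr(T_0^*+\|\bth\|^2>q_\alpha),\qquad
 E_\alpha(\bth)=\beta_\alpha(\bth)-\tb_\alpha(\bth).
\]
Every positive number equals $q_\alpha$ for some $\alpha\in(0,1)$, so $d_\bth=\sup_\alpha|E_\alpha(\bth)|$. Throughout, $Z,Z_1,Z_2,\ldots$ are independent standard normal variables, with distribution function $\Phi$ and density $\phi$, and $\bar\Phi=1-\Phi$.

One result is quoted for non-Gaussian data. Suppose that $\bm\xi_i=\bm Y_{i1}-\bm\mu_i$ satisfies
\begin{equation}\label{eq:moments}
 \E(\bm a^\top\bm\xi_i)^4\le K_0(\bm a^\top\bm\Sigma_i\bm a)^2
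 \ \text{ for all }\bm a,\qquad
 \Var(\|\bm\xi_i\|^2)\le K_0\tr(\bm\Sigma_i^2),
\end{equation}
with $K_0$ fixed. Then the Kolmogorov distance between $T$ and $T_\bth^*$ tends to zero as $\min(n_1,n_2)\to\infty$, uniformly in $\bth$ \citep[Corollary A.5]{Wang}. We use this only in the last assertion of Corollary~\ref{cor:iff}.

\section{Normal-reference power at prescribed levels}\label{sec:results}
\subsection{Approximation boundaries}

\begin{theorem}[Shifted-null error at a prescribed level]\label{thm:main}
The following hold for every dimension, every nonzero $\bO\succeq0$ and every $\bth$.
\begin{enumerate}
\item[(i)] For every $\alpha\in(0,1)$,
\begin{equation}\label{eq:fourth}
 \bigl|\{1-\beta_\alpha(\bth)\}^4-\{1-\tb_\alpha(\bth)\}^4\bigr|\le154\,\Delta_\bth.
\end{equation}
More generally, if $k\in\{1,2,3,4\}$ and $A_k>0$, then
\begin{equation}\label{eq:general}
 \bigl|\{1-\beta_\alpha(\bth)\}^{4/k}-\{1-\tb_\alpha(\bth)\}^{4/k}\bigr|
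 \le C_k\frac{\bth^\top\bO\bth}{A_k},
\end{equation}
where $(C_1,C_2,C_3,C_4)=(154,52,29,20)$.
\item[(ii)] If $z=(q_\alpha-\tr\bO-\|\bth\|^2-2\lambda_1)/\sqrt A$ is positive, then
\begin{equation}\label{eq:lower}
 \beta_\alpha(\bth)\ge\tb_\alpha(\bth)
 \exp\left\{\frac{z^2\Delta_\bth}{2(3+2z)(3+2z+2\Delta_\bth)}\right\}.
\end{equation}
\item[(iii)] At the level for which $q_\alpha=\tr\bO+\|\bth\|^2+3\sqrt A$, both $E_\alpha(\bth)$ and the left side of \eqref{eq:fourth} are at least $c\min(1,\Delta_\bth)$, for an absolute constant $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper} for (i) and Appendix~\ref{app:lower} for (ii) and (iii).\end{proof}

For $u,v\ge0$ and $\gamma\ge1$, we have $|u^4-v^4|\ge v^3|u-v|$ and $|u^\gamma-v^\gamma|\ge|u-v|^\gamma$. This gives the next statement.

\begin{cor}[Power error and Kolmogorov error]\label{cor:power}
Whenever $\tb_\alpha(\bth)<1$,
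\begin{equation}\label{eq:cube}
 |E_\alpha(\bth)|\le\frac{154\,\Delta_\bth}{\{1-\tb_\alpha(\bth)\}^3}.
\end{equation}
Moreover,
\begin{equation}\label{eq:kolm}
 c\min(1,\Delta_\bth)\le d_\bth\le
 \min_{k\le4:\,A_k>0}\left(\frac{C_kA}{A_k}\Delta_\bth\right)^{k/4}.
\end{equation}
\end{cor}

The case $k=1$ of \eqref{eq:kolm} is the fourth-root bound in \eqref{eq:wang}, now with an explicit constant. If three disjoint blocks of eigenvalues each carry a fixed fraction of $A$, one of them contains neither $\lambda_1$ nor $\lambda_2$. Then $A_3/A$ is bounded below, and $k=3$ gives Wang's three-block rate. Wang's linear bound assumes $r<1/2$, which implies $A_4>A/4$. The case $k=4$ needs only that $A_4/A$ be bounded below, so it also covers a dominant spike over a nonnegligible bulk. Inequality \eqref{eq:cube} needs no spectral condition at all.

\begin{prop}[Sharpness]\label{prop:sharp}
\textnormal{(a)} Even with larger constants, the exponent $4/k$ in \eqref{eq:general} and the exponent $3$ in \eqref{eq:cube} cannot be decreased, and the exponent $k/4$ in \eqref{eq:kolm} cannot be increased.

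\textnormal{(b)} For each $c'\in[0,2)$ there are $\bO$, $\bth$ and $\alpha$ with $q_\alpha=\tr\bO+\|\bth\|^2+c'\lambda_1$ and $E_\alpha(\bth)<0$.
\end{prop}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The example for $k=3$ satisfies the three-block condition, so Wang's exponent $3/4$ is optimal. In part (b), the error is negative at one level and, by \eqref{eq:lower}, positive at smaller levels. It therefore vanishes at some level although $\Delta_\bth>0$. No positive lower bound can thus hold for all individual pairs $(\alpha,\bth)$.

\subsection{Necessity at prescribed levels}
In study planning, the level is fixed and power is computed as a function of the effect size. The next theorem bounds the error of this curve from below, at any level and over any initial range of effects.

\begin{theorem}[Power curve at one level]\label{thm:curve}
For every $\alpha\in(0,1)$ and $K>0$ there is $c_{\alpha,K}>0$ such that, in every dimension, for every nonzero $\bO\succeq0$ and every $\bth$ with $\kappa_\bth=K$,
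\[
 \sup_{0\le a\le1}|E_\alpha(a\bth)|\ge c_{\alpha,K}\Delta_\bth.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:necessity}.\end{proof}

If also $\tb_\alpha(\bth)\le1-\eps$, then \eqref{eq:cube} bounds the same supremum by $154\eps^{-3}\Delta_\bth$. Its order is then exactly $\Delta_\bth$.

\begin{cor}[Exact boundary at any single level]\label{cor:iff}
Fix $\alpha\in(0,1)$. Along any sequence of covariance matrices and local signals,
\begin{equation}\label{eq:iff}
 \sup_{0\le a\le1}|E_\alpha(a\bth_n)|\longrightarrow0
 \quad\Longleftrightarrow\quad\Delta_{\bth_n}\longrightarrow0.
\end{equation}
For every $K>0$,
\begin{equation}\label{eq:ball}
 \sqrt2Kc_{\alpha,K}\,r\le\sup_{\kappa_\bth\le K}|E_\alpha(\bth)|\le(154\sqrt2Kr)^{1/4},
\end{equation}
so the middle term tends to zero if and only if $r\to0$. Under \eqref{eq:moments} and $\min(n_1,n_2)\to\infty$, both equivalences remain true when $\beta_\alpha$ is replaced by $\Pr(T>q_\alpha)$.
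\end{cor}
\begin{proof}See Appendix~\ref{app:necessity}.\end{proof}

One may instead keep the signal fixed and examine several levels. A finite number suffices, and they can be chosen without knowing $\bO$ or $\bth$.

\begin{theorem}[Finitely many levels for one signal]\label{thm:finite}
For each $\eps\in(0,1/2)$ there is an integer $N=N(\eps)$ with the following property. Given any levels $\eps\le\alpha_1<\cdots<\alpha_N<1-\eps$, there is $c>0$, depending only on $\eps$ and these levels, such that
\[
 c\,\Delta_\bth\le\max_{i\le N}|E_{\alpha_i}(\bth)|\le154\eps^{-3}\Delta_\bth
\]
in every dimension, for all nonzero $\bO\succeq0$ and all $\bth$ with $\tb_{\alpha_N}(\bth)\le1-\eps$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:necessity}.\end{proof}

\subsection{The exact worst case}
The best possible right side in \eqref{eq:wang} is
$\overline d(\delta)=\sup\{d_\bth:\Delta_\bth=\delta\}$,
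where the supremum is over all dimensions, covariance matrices and signals. Define
\[
 U(\delta)=\Pr(Z_1^2\le2\sqrt\delta\,Z_2),\qquad
 c_*=2^{1/4}\Gamma(3/4)/\pi=0.4638\ldots.
\]

\begin{theorem}[Exact worst-case error]\label{thm:exact}
There are absolute constants $0<\delta_0<\delta_1<\infty$ such that
\[
 \overline d(\delta)=
 \begin{cases}
  U(\delta),&0<\delta\le\delta_0,\\
  \Phi(2\sqrt\delta)-1/2,&\delta\ge\delta_1.
 \end{cases}
\]
In particular, $d_\bth\le c_*\Delta_\bth^{1/4}$ whenever $\Delta_\bth\le\delta_0$, and no smaller constant has this property.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

The number $c_*$ occurs in \citet[Proposition 3.2]{Wang} as a lower bound from an example. The theorem shows that this example cannot be beaten. For small $\delta$, the worst signal lies along a vanishing eigenvalue next to one dominant eigenvalue. For large $\delta$, it lies along the dominant eigenvector.

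\section{Discussion}\label{sec:discussion}
For local alternatives, restricting attention to a conventional level such as $0.05$ does not weaken the condition under which the shifted null reference gives the right power curve. That condition is still $\Delta_\bth\to0$. When it holds, convergence at moderate powers is linear in $\Delta_\bth$ for every spectrum. The fourth-root rate is confined to powers tending to one.

The constants in Theorem~\ref{thm:main}(i)--(ii) are explicit but conservative, and Wang's linear bound has a smaller constant when $r$ is well below $1/2$. The constants in Theorems~\ref{thm:curve} and~\ref{thm:finite}, including $N(\eps)$, come from compactness and are not explicit. We have not computed $\delta_0$ and $\delta_1$, nor determined $\overline d$ between them. It is natural to ask whether $\overline d$ is always the larger of the two expressions in Theorem~\ref{thm:exact}.

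\appendix
\section{Contour integrals and the upper bound}\label{app:upper}
In the appendices, sums and products over $j$ run over the positive eigenvalues. Let $\theta_j$ be the corresponding coordinates of $\bth$, and put $b_j=\lambda_j\theta_j^2$, $b=\sum_jb_j$ and $\Delta=b/A$. For $t\ge0$, let $F_t$ be the distribution function of
\[
 X_t=\|\bm G\|^2+2\sqrt t\,\bth^\top\bm G
 \overset d=\sum_j\bigl(\lambda_jZ_j^2+2\sqrt{t\lambda_j}\,\theta_jZ_j\bigr).
\]
This law has no atoms, and its support is $[\underline x_t,\infty)$ with $\underline x_t=-t\sum_j\theta_j^2$. Write $D(t,x)=F_t(x)-F_0(x)$. For $x=q_\alpha-t\|\bth\|^2$,
\begin{equation}\label{eq:dictionary}
 1-\beta_\alpha(\sqrt t\,\bth)=F_t(x),\qquad
 1-\tb_\alpha(\sqrt t\,\bth)=F_0(x),\qquad
 E_\alpha(\sqrt t\,\bth)=-D(t,x).
\end{equation}
Gaussian integration gives, for $s\ge0$,
\begin{equation}\label{eq:M}
 M_{t,x}(s):=\E e^{s(x-X_t)}=e^{sx+t\Psi(s)}\prod_j(1+2\lambda_js)^{-1/2},
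 \qquad\Psi(s)=\sum_j\frac{2b_js^2}{1+2\lambda_js},
\end{equation}
and $F_t(x)\le M_{t,x}(s)$ by Markov's inequality. The formula extends $M_{t,x}$ holomorphically to $\mathbb C\setminus(-\infty,-1/(2\lambda_1)]$. Note that
\begin{equation}\label{eq:partial}
 \Psi(s)=\sum_j\left\{\theta_j^2s-\frac{\theta_j^2}{2\lambda_j}
 +\frac{\theta_j^2}{2\lambda_j(1+2\lambda_js)}\right\}.
\end{equation}

Let $\omega=e^{2\pi i/3}$. For $s_0\ge0$, let $\Gamma(s_0)$ consist of the rays $s_0+\rho\bar\omega$ and $s_0+\rho\omega$, $\rho\ge0$, oriented upwards. It lies in the sector $|\arg s|\le2\pi/3$, where $|1+2\lambda_js|\ge\sqrt3/2$ and therefore
\begin{equation}\label{eq:Psi}
 |\Psi(s)|\le4b|s|^2/\sqrt3.
\end{equation}
Finally, let $\zeta_j$ be exponential with mean $2\lambda_j$ and independent of $X_t$, and let $g_j$ be the density of $X_t+\zeta_j$.

\begin{lem}[Inversion]\label{lem:inversion}
For $x>\underline x_t$ and $s_0>0$,
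\begin{align}
 F_t(x)&=\frac1{2\pi i}\int_{\Gamma(s_0)}M_{t,x}(s)\frac{ds}{s},\label{eq:inv}\\
 \partial_tF_t(x)&=\frac1{2\pi i}\int_{\Gamma(s_0)}M_{t,x}(s)\Psi(s)\frac{ds}{s}
 =2\sum_jb_jg_j'(x).\label{eq:flow}
\end{align}
Formula \eqref{eq:flow} also holds for $s_0=0$. Each $g_j$ is smooth and positive on $(\underline x_t,\infty)$.
\end{lem}
\begin{proof}
By \eqref{eq:partial}, $|M_{t,x}(s)|=O(|s|^{-1/2}e^{(x-\underline x_t)\Re s})$ as $|s|\to\infty$ in the sector. The Laplace inversion integral for the continuous function $F_t$ along $\Re s=s_0$ is thus absolutely convergent. Arcs of radius $R$ joining this line to $\Gamma(s_0)$ contribute $O(R^{-1/2})$, which proves \eqref{eq:inv}. The same argument, with an extra factor $(1+2\lambda_js)^{-1}$, represents the distribution function of $X_t+\zeta_j$.

On $\Gamma(s_0)$ the integrands decay exponentially, locally uniformly in $(t,x)$. Differentiating the first representation in $t$, and the second twice in $x$, gives \eqref{eq:flow}. Its integrand has no pole at zero, so the vertex can be moved there. Smoothness of $g_j$ follows from its representation, and positivity from the convolution formula.
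\end{proof}

The next inequality bounds the transform on these rays by its values on the real axis, with no dependence on the spectrum.

\begin{lem}[Cube-root inequality]\label{lem:cube}
For $M=M_{t,x}$ and all $s_0,\rho\ge0$,
\[
 |M(s_0+\rho\omega)|^2\,M(s_0+\rho)\le M(s_0)^3.
\]
\end{lem}
\begin{proof}
The left side is the product of $M$ at the three points $s_0+\rho\omega^l$, $l=0,1,2$. By \eqref{eq:M} and \eqref{eq:partial}, $\log M$ is an affine function plus a nonnegative combination of the functions $-\log(1+2\lambda_js)$ and $(1+2\lambda_js)^{-1}$. Summed over the three points, the affine function gives three times its value at $s_0$. Put $y=2\lambda_j\rho/(1+2\lambda_js_0)$, so that $1+2\lambda_js=(1+2\lambda_js_0)(1+y\omega^l)$ at these points. Since
\[
 \prod_{l=0}^2(1+y\omega^l)=1+y^3\ge1,\qquad
 \sum_{l=0}^2\frac1{1+y\omega^l}=\frac3{1+y^3}\le3,
\]
each of the other functions gives at most three times its value at $s_0$.
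\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $t$ and $x>\underline x_t$, and write $M=M_{t,x}$ and $h=\log M$. For $s\ge0$,
\begin{equation}\label{eq:h2}
 h''(s)=\sum_j\frac{2\lambda_j^2}{(1+2\lambda_js)^2}+t\sum_j\frac{4b_j}{(1+2\lambda_js)^3}.
\end{equation}
Put $\mu=\sqrt{A_k/k}$ and $\tau_0=1/(2\mu)$. Then $\sum_j\min(\lambda_j^2,\mu^2)\ge k\mu^2$: use the first $k$ terms if $\lambda_k\ge\mu$, and the terms with $j\ge k$ otherwise. Also $\lambda/(1+2\lambda s)\ge\min(\lambda,\mu)/(1+2\mu s)$. Hence
\begin{equation}\label{eq:convex}
 h''(s)\ge\frac{k}{2(s+\tau_0)^2}.
\end{equation}

Because $\Pr(X_t<x)>0$, the function $h$ tends to infinity and has a minimizer $s_0$ on $[0,\infty)$. It satisfies $h'(s_0)\ge0$ and $s_0h'(s_0)=0$. Put $\tau=s_0+\tau_0$. Integration by parts, $h(0)=0$ and \eqref{eq:convex} give
\[
 -h(s_0)=\int_0^{s_0}sh''(s)\,ds\ge\frac k2\{\log(\tau/\tau_0)-1\},
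\]
that is,
\begin{equation}\label{eq:saddle}
 M(s_0)^{4/k}\tau^2\le e^2\tau_0^2=\frac{e^2k}{4A_k}.
\end{equation}
Integrating \eqref{eq:convex} twice to the right of $s_0$ gives
$h(s_0+\tau y)-h(s_0)\ge\frac k2\{y-\log(1+y)\}$ for $y\ge0$. At $s=s_0+\tau y\omega$ and at its conjugate, Lemma~\ref{lem:cube} therefore yields
\[
 |M(s)|\le M(s_0)\{(1+y)e^{-y}\}^{k/4}.
\]
At these points, $|s|^2=s_0^2-s_0\tau y+\tau^2y^2\le\tau^2\max(1,y)^2$. By \eqref{eq:Psi} and \eqref{eq:flow},
\[
 |\partial_tF_t(x)|\le\frac{4bJ_k}{\sqrt3\,\pi}M(s_0)\tau^2,\qquad
 J_k=\int_0^\infty\max(1,y)\{(1+y)e^{-y}\}^{k/4}dy.
\]
Since $F_t(x)\le M(s_0)$ and $4/k\ge1$, inequality \eqref{eq:saddle} now gives
\begin{equation}\label{eq:lip}
 |\partial_t\{F_t(x)^{4/k}\}|\le\frac{4e^2J_k}{\sqrt3\,\pi}\,\frac b{A_k}.
\end{equation}

Write $\max(1,y)=y+(1-y)_+$ and apply Jensen's inequality to the first term, under the gamma law with shape $2$ and mean $8/k$. This gives
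$J_k\le(4/k)^2(1+8/k)^{k/4}+1/2$.
For $k=1,2,3,4$, these bounds are at most $28.22$, $9.45$, $5.22$ and $3.5$. As $4e^2/(\sqrt3\pi)<5.44$, the constant in \eqref{eq:lip} is at most $C_k$.

For any real $x$, the map $t\mapsto F_t(x)$ is continuous. It obeys \eqref{eq:lip} on the interval of $t$ where $x>\underline x_t$ and vanishes elsewhere. Integrate over $0\le t\le1$ and use \eqref{eq:dictionary}.
\end{proof}

\section{The lower bound at one level and sharpness}\label{app:lower}
In this appendix and the next we rescale so that $A=1$, except in the examples. Thus $\lambda_1\le1$, $b=\Delta\le\|\bth\|^2$ and $\Var(T_0^*)=2$. We use the theorem of \citet{Prekopa} that integrating out some variables of a log-concave function leaves a log-concave function.

\begin{lem}[Ordering of logarithmic derivatives]\label{lem:order}
For each $t\ge0$, the density $g_1$ is log-concave, and $g_j'/g_j\le g_1'/g_1$ on $(\underline x_t,\infty)$ for every $j$.
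\end{lem}
\begin{proof}
Let $Q(\bm v)=\sum_j(\lambda_jv_j^2+2\sqrt{t\lambda_j}\theta_jv_j)$. Then $g_1(x)$ is a constant multiple of
\[
 e^{-x/(2\lambda_1)}\int\mathbf1\{Q(\bm v)\le x\}
 \exp\left\{\frac{Q(\bm v)}{2\lambda_1}-\frac{\|\bm v\|^2}2\right\}d\bm v.
\]
The set $\{(x,\bm v):Q(\bm v)\le x\}$ is convex, and the exponent is concave because $\lambda_j\le\lambda_1$. Hence $g_1$ is log-concave. Next, the identity
\[
 \frac{\lambda_j}{1+2\lambda_js}=\frac{\lambda_1}{1+2\lambda_1s}
 -\frac{\lambda_1-\lambda_j}{(1+2\lambda_1s)(1+2\lambda_js)}
\]
and uniqueness of Laplace transforms give
\[
 \lambda_j\frac{g_j(x)}{g_1(x)}=\lambda_1-(\lambda_1-\lambda_j)\,\E\frac{g_1(x-\zeta_j)}{g_1(x)}.
\]
By log-concavity, $g_1(x-y)/g_1(x)$ is nondecreasing in $x$ for each $y\ge0$. Thus $g_j/g_1$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $x=q_\alpha-\|\bth\|^2=\tr\bO+2\lambda_1+z$. Fix $t\in[0,1]$ and put $\ell=-g_1'(x)/g_1(x)$. We first show that
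\begin{equation}\label{eq:score}
 \ell\ge\frac z{6+4z+4t\Delta}.
\end{equation}
This is clear if $\ell\ge1/(2\lambda_1)$, so suppose $\ell<1/(2\lambda_1)$. The Laplace transform $\mathcal L$ of $X_t+\zeta_1-\underline x_t$ satisfies $-\mathcal L'=m\mathcal L$, where
\[
 m(s)=\frac{2\lambda_1}{1+2\lambda_1s}
 +\sum_j\left\{\frac{\lambda_j}{1+2\lambda_js}+\frac{t\theta_j^2}{(1+2\lambda_js)^2}\right\}.
\]
On $s>-1/(2\lambda_1)$, the function $m$ is the Laplace transform of a nonnegative function $\nu$ on $(0,\infty)$. Log-concavity gives $g_1(x-y)\le g_1(x)e^{\ell y}$, so inversion yields
\[
 (x-\underline x_t)g_1(x)=\int_0^\infty g_1(x-y)\nu(y)\,dy\le g_1(x)\,m(-\ell).
\]
Since $x-\underline x_t=m(0)+z$ and $m$ is decreasing, $\ell$ is positive. Subtracting term by term,
\[
 z\le m(-\ell)-m(0)\le\frac{(4\lambda_1^2+2+4t\Delta)\ell}{(1-2\lambda_1\ell)^2}.
\]
Thus $z(1-4\ell)\le(6+4t\Delta)\ell$, which is \eqref{eq:score}.

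By Lemma~\ref{lem:order}, $g_j'\le-\ell g_j$ on $[x,\infty)$. Consequently
\[
 -g_j'(x)\ge\ell g_j(x)\ge\ell^2\Pr(X_t+\zeta_j>x)\ge\ell^2\{1-F_t(x)\}.
\]
By \eqref{eq:flow}, $\partial_t\log\{1-F_t(x)\}\ge2\Delta\ell^2$. Inserting \eqref{eq:score} gives
\[
 \log\frac{1-F_1(x)}{1-F_0(x)}\ge\int_0^1\frac{2\Delta z^2\,dt}{(6+4z+4t\Delta)^2}
 =\frac{z^2\Delta}{2(3+2z)(3+2z+2\Delta)}.\qedhere
\]
\end{proof}

\begin{lem}[Uniform upper tail]\label{lem:tail}
For each $y>0$, the infimum $p_*(y)$ of $\Pr(T_0^*>\tr\bO+y)$ over all $\bO$ with $A=1$ is positive.
\end{lem}
\begin{proof}
For $l\ge2$, the $l$th cumulant of $Q=T_0^*-\tr\bO$ is $2^{l-1}(l-1)!\tr(\bO^l)$, and $0\le\tr(\bO^l)\le1$. Hence all moments of $Q$ are nonnegative and bounded in terms of their order, and $\E Q^{2l}\ge2^l(2l-1)!!$. For $l$ large, depending only on $y$,
\[
 \E Q_+^{2l+1}\ge\tfrac12\E|Q|^{2l+1}\ge\tfrac12(\E Q^{2l})^{1+1/(2l)}\ge2y^{2l+1}.
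\]
The Paley--Zygmund inequality gives $\Pr(Q>y)\ge y^{4l+2}/\E Q^{4l+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The exponent in \eqref{eq:lower} increases with $z$, and $z\ge1$ when $x=q_\alpha-\|\bth\|^2\ge\tr\bO+3$. Using $e^u-1\ge u$, we obtain
\begin{equation}\label{eq:anchor}
 -D(1,x)\ge\frac{p_*(y)\,\Delta}{50+20\Delta}
 \qquad\text{whenever }3\le x-\tr\bO\le y.
\end{equation}
Take $x=\tr\bO+3$. Chebyshev's inequality gives $F_0(x)\ge7/9$, so $F_0(x)^4-F_1(x)^4\ge(7/9)^3|D(1,x)|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) For $0<\delta\le1$, take $\bO=\diag(\bm I_k,\lambda)$ and $\bth=\sqrt{\delta/\lambda}\,\bm e_{k+1}$, with $0<\lambda\le1$. Then $b=\delta$ and $1\le A_k\le2$. We have $F_0(0)=0$, while $F_1(0)\to\Pr(\chi_k^2\le2\sqrt\delta Z)$ as $\lambda\downarrow0$. For small $\lambda$, it follows that $F_1(0)\ge c_1\delta^{k/4}$ with $c_1>0$ absolute. Letting $\delta\downarrow0$ proves the claims on \eqref{eq:general} and \eqref{eq:kolm}. For \eqref{eq:cube}, take $k=1$ and choose $x>0$ with $F_0(x)=c_1\delta^{1/4}/2$. Then $D(1,x)\ge F_0(x)$, so $D(1,x)F_0(x)^3\ge c_1^4\delta/16$ while $F_0(x)\to0$.

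(b) Take $\bO=\diag(1,\sigma(2m)^{-1/2}\bm I_m)$ and $\bth=\bm e_1$, and put $V=Z^2-1-c'$. By the central limit theorem, the error at the stated level converges, as $m\to\infty$, to
\[
 \E\Phi\{(V+2Z)/\sigma\}-\E\Phi(V/\sigma)
 =-2\phi(0)(2-c')\sigma^{-3}+O(\sigma^{-5}).
\]
Here we used $\Phi(u)=1/2+\phi(0)(u-u^3/6)+O(|u|^5)$ and $\E(V+2Z)^3-\E V^3=12(2-c')$. Choose first $\sigma$ and then $m$ large.
\end{proof}

\section{Necessity at prescribed levels}\label{app:necessity}
We show that the error is a bounded holomorphic function on a domain that does not depend on the spectrum. If it is small on one interval, it must then be small in the tails as well, where we have lower bounds. Let $x_\eps$ denote the $\eps$ quantile of $T_0^*$.

\begin{lem}[Uniform holomorphic extension]\label{lem:analytic}
For each $\eps\in(0,1)$ there are $\eta,C>0$, depending only on $\eps$, such that the following hold with $\mathcal U=\{w\in\mathbb C:\operatorname{dist}(w,[0,\infty))<\eta\}$.
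\begin{enumerate}
\item[(a)] $F_0'(x)\le C$ for $x\ge x_\eps$.
\item[(b)] The restriction of $D$ to $t>0$, $x\ge x_\eps$ extends holomorphically to $|\arg t|<\pi/6$, $x\in x_\eps+\mathcal U$, and there $|D(t,x)|\le C|t|\Delta$.
\item[(c)] $|D(t,x)-tD(1,x)|\le C\Delta^2$ for $0\le t\le1$ and $x\ge x_\eps$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $x\ge x_\eps$ and $h=\log M_{0,x}$, so that $h\ge\log\eps$ on $[0,\infty)$. By \eqref{eq:convex} with $k=1$, the function $\tilde h(\rho)=h(\rho)+\frac12\log(1+2\rho)$ is convex, and $\tilde h(0)=0$. Define $\sigma$ by $1+2\sigma=e^2/\eps^2$. Then $\tilde h(\sigma)\ge1$, and hence $\tilde h(\rho)\ge\rho/\sigma$ for $\rho\ge\sigma$. It follows that $h(\rho)\ge\rho/(2\sigma)-C$ for all $\rho\ge0$. Lemma~\ref{lem:cube} with $s_0=0$ gives $|M_{0,x}(s)|\le Ce^{-|s|/(4\sigma)}$ on $\Gamma(0)$. The dependence on $x$ is through the factor $e^{sx}$, so with $\eta=1/(8\sigma)$,
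\begin{equation}\label{eq:decay}
 |M_{0,x}(s)|\le Ce^{-\eta|s|},\qquad s\in\Gamma(0),\quad x\in x_\eps+\mathcal U.
\end{equation}

For real $t\ge0$ and $x\ge x_\eps$, formula \eqref{eq:inv} gives
\[
 F_0'(x)=\frac1{2\pi i}\int_{\Gamma(0)}M_{0,x}(s)\,ds,\qquad
 D(t,x)=\frac1{2\pi i}\int_{\Gamma(0)}M_{0,x}(s)\{e^{t\Psi(s)}-1\}\frac{ds}s,
\]
since neither integrand has a pole at zero. The first formula and \eqref{eq:decay} prove (a).

On $\Gamma(0)$, each $s^2/(1+2\lambda_js)$ lies in the convex cone of numbers with argument in $[2\pi/3,4\pi/3]$. So does $\Psi(s)$, and therefore $\Re\{t\Psi(s)\}\le0$ when $|\arg t|<\pi/6$. For $\Re w\le0$ we have $|e^w-1|\le|w|$ and $|e^w-1-w|\le|w|^2/2$. The first inequality, \eqref{eq:Psi} and \eqref{eq:decay} show that the integral for $D$ defines the extension in (b). The second gives $|e^{t\Psi}-1-t(e^\Psi-1)|\le|\Psi|^2$ for $0\le t\le1$, which proves (c).
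\end{proof}

\begin{lem}[Separation in the lower tail]\label{lem:left}
For each $v>0$ there is $\eps_0>0$, depending only on $v$, such that $D(t,x_\eps)\ge\eps$ whenever $t\Delta\ge v$ and $0<\eps\le\eps_0$.
\end{lem}
\begin{proof}
By \eqref{eq:partial}, $e^{t\Psi(s)}=\E e^{-sH}$ for a centered compound Poisson variable $H$. Thus $X_t\overset d=X_0+H$ with independent terms. Expanding $\Psi$ at zero shows that $H$ has variance $4t\Delta\ge4v$ and fourth cumulant at most $192t\Delta$. Hence $\E H^4\le(3+12/v)(\E H^2)^2$. By H\"older's inequality,
\[
 \E H_-=\tfrac12\E|H|\ge\tfrac12(3+12/v)^{-1/2}(\E H^2)^{1/2}.
\]
The Paley--Zygmund inequality then gives $a\in(0,1]$, depending only on $v$, with $\Pr(H\le-a)\ge a$. Therefore $F_t(x_\eps)\ge aF_0(x_\eps+a)$.

Let $\eps<1/3$ and $y=x_\eps-\tr\bO$. Cantelli's inequality gives $y<1$ and $F_0(\tr\bO+2)\ge1/2$. By \eqref{eq:h2}, $\eps\le M_{0,x_\eps}(s)\le e^{sy+s^2}$ for all $s\ge0$, so $y\ge-2\sqrt{\log(1/\eps)}$. The function $F_0$ is log-concave by Pr\'ekopa's theorem. Comparing its values at $x_\eps$, $x_\eps+a$ and $\tr\bO+2$ gives
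\[
 \log\frac{F_0(x_\eps+a)}\eps\ge\frac{a\log\{1/(2\eps)\}}{2+2\sqrt{\log(1/\eps)}}.
\]
The right side exceeds $\log(2/a)$ for all small $\eps$, and then $F_t(x_\eps)\ge2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Put $m=\|\bth\|^2=\sqrt2K$, so that $\Delta\le m$. If the theorem fails, \eqref{eq:dictionary} gives a sequence of models, with critical values $q_n$ and with $\Delta_n>0$, such that
\begin{equation}\label{eq:contra}
 \sup_{0\le t\le1}|D_n(t,q_n-tm)|/\Delta_n\longrightarrow0.
\end{equation}
By Chebyshev's inequality, $|q_n-\tr\bO_n|\le L$ for some $L=L(\alpha)$. Let $\eps_1=(1-\alpha)/2$. By Lemma~\ref{lem:analytic}(a), there is $t_0\in(0,1]$ such that $q_n-t_0m\ge x_{\eps_1,n}$ for all $n$. Passing to a subsequence, we are in one of two cases.

\emph{Case 1: $\Delta_n\to0$.} Apply Lemma~\ref{lem:analytic} with $\eps_1$. The functions $H_n(w)=D_n(1,q_n+w)/\Delta_n$ are holomorphic and uniformly bounded on the convex set $\mathcal U$. By part (c) and \eqref{eq:contra}, $H_n(-tm)\to0$ for $0<t<\min(t_0,\eta/m)$. Vitali's theorem implies that $H_n\to0$ throughout $\mathcal U$. But \eqref{eq:anchor} gives $|H_n(L+3)|\ge p_*(2L+3)/(50+20m)$, a contradiction.

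\emph{Case 2: $\Delta_n\ge\delta>0$.} Fix $\eps\le\eps_1$ so small that Lemma~\ref{lem:left} applies with $v=t_0\delta$, and take $\eta$ from Lemma~\ref{lem:analytic} for this $\eps$. The numbers $t_n=(q_n-x_{\eps,n})/m$ are at least $t_0$, and are bounded by Chebyshev's inequality. We may assume that $t_n\to t_\infty$. For large $n$, the functions
\[
 H_n(t)=D_n(t,q_n-tm)=D_n\{t,\,x_{\eps,n}+m(t_n-t)\}
\]
are holomorphic and uniformly bounded on the open convex set
\[
 \{t:|\arg t|<\pi/6,\ \operatorname{dist}(t,[0,t_\infty])<\eta/(2m)\}.
\]
They tend to zero on $(0,t_0]$ by \eqref{eq:contra}. By Vitali's theorem they tend to zero uniformly near $t_\infty$. But Lemma~\ref{lem:left} gives $H_n(t_n)=D_n(t_n,x_{\eps,n})\ge\eps$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Sufficiency in \eqref{eq:iff} and the upper bound in \eqref{eq:ball} follow from \eqref{eq:kolm}. Suppose $\Delta_{\bth_n}\ge\delta>0$ along a subsequence. Then $\kappa_{\bth_n}\ge K:=\delta/\sqrt2$. Theorem~\ref{thm:curve}, applied to $(K/\kappa_{\bth_n})^{1/2}\bth_n$, bounds the supremum in \eqref{eq:iff} below by $c_{\alpha,K}K\delta/\sup_n\kappa_{\bth_n}>0$. For the lower bound in \eqref{eq:ball}, apply the theorem along a leading eigenvector. The last assertion follows from the uniform comparison quoted after \eqref{eq:moments}.
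\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The upper bound is \eqref{eq:cube}. For the lower bound, take $\mathcal U$ and $C$ from Lemma~\ref{lem:analytic} and put $L=2\sqrt{2/\eps}+3$. Let $\mathcal H$ be the set of holomorphic functions $H$ on $\mathcal U$ with
\[
 |H|\le C,\qquad|H(L)|\ge p_*(2L)/(50+20L).
\]
By Montel's theorem, $\mathcal H$ is compact for locally uniform convergence. It does not contain the zero function, so Hurwitz's theorem gives a common bound on the number of zeros of its members in $[0,L]$. Let $N$ exceed this bound. It depends only on $\eps$.

Now take a model as in the theorem, with $\Delta>0$, and put $w_i=q_{\alpha_i}-\|\bth\|^2-x_\eps$. The condition on $\tb_{\alpha_N}$ says that $w_N\ge0$. By Chebyshev's inequality, $x_\eps$ and $q_\eps$ are within $\sqrt{2/\eps}$ of $\tr\bO$. Hence $\Delta\le\|\bth\|^2\le L$. Using also Lemma~\ref{lem:analytic}(a), we obtain
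\begin{equation}\label{eq:points}
 w_i\in[0,L],\qquad w_i-w_{i+1}\ge(\alpha_{i+1}-\alpha_i)/C.
\end{equation}
By Lemma~\ref{lem:analytic}(b) and \eqref{eq:anchor}, the function $H(w)=D(1,x_\eps+w)/\Delta$ belongs to $\mathcal H$, and $|E_{\alpha_i}(\bth)|=\Delta|H(w_i)|$. The quantity $\max_i|H(w_i)|$ is continuous and positive on the compact set of all $H\in\mathcal H$ and all $(w_1,\ldots,w_N)$ satisfying \eqref{eq:points}. Its minimum is the required constant.
\end{proof}

\section{The exact worst case}\label{app:exact}
Write $D(x)=D(1,x)$, so that $d_\bth=\sup_x|D(x)|$.

\begin{proof}[Proof of Theorem~\ref{thm:exact} for small $\delta$]
Let $P$ be the $\chi_1^2$ distribution function. Its density $f(y)=(2\pi y)^{-1/2}e^{-y/2}$ is decreasing and convex on $(0,\infty)$. In particular,
\begin{equation}\label{eq:subadd}
 P(w+y)\le P(w)+P(y),\qquad w\in\mathbb R,\ y\ge0.
\end{equation}
We have $U(\delta)=\frac12\E P(2\sqrt\delta|Z|)$, and $P(y)/\sqrt y$ increases to $\sqrt{2/\pi}$ as $y\downarrow0$. Thus
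\begin{equation}\label{eq:U}
 U(\delta)/\delta^{1/4}\ \uparrow\ \pi^{-1/2}\E|Z|^{1/2}=c_*\qquad(\delta\downarrow0).
\end{equation}
For $\bO=\diag(1,\lambda)$ and $\bth=\{\delta(1+\lambda^2)/\lambda\}^{1/2}\bm e_2$, we have $\Delta=\delta$, and $D(0)\to U(\delta)$ as $\lambda\downarrow0$. So $\overline d(\delta)\ge U(\delta)$. It remains to prove the reverse inequality; the statement about $c_*$ then follows from \eqref{eq:U}.

\emph{Reduction to one dominant eigenvalue.} Take any model with $\Delta=\delta$ and rescale so that $\lambda_1=1$. Put $\xi=\sqrt{A_2}$, so that $b=\delta(1+\xi^2)$. Let $\xi_0\le1/2$ be a positive absolute constant, chosen at the end. If $\xi\ge\xi_0$, then \eqref{eq:kolm} with $k=2$ gives $d_\bth\le\{52(1+\xi_0^{-2})\delta\}^{1/2}$, which is below $U(\delta)$ for small $\delta$. Assume from now on that $\xi<\xi_0$, so that $b\le5\delta/4$.

Fix $x$ and put
\[
 s=\theta_1^2\le b,\qquad Y=x-\sum_{j\ge2}\lambda_jZ_j^2,\qquad
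 L=2\sum_{j\ge2}\sqrt{\lambda_j}\theta_jZ_j\sim N\{0,4(b-s)\}.
\]
Let $P_s$ be the distribution function of $(Z+\sqrt s)^2-s$. Since $(Y,L)\overset d=(Y,-L)$,
\[
 D(x)=\E\{\tfrac12P_s(Y+|L|)+\tfrac12P_s(Y-|L|)-P(Y)\}.
\]
Among intervals of a given length, the centered one has the largest normal probability. Also, the total variation distance between $Z$ and $Z+\sqrt s$ is at most $\sqrt s$. These facts give
\begin{equation}\label{eq:Ps}
 P(y)-\sqrt s\le P_s(y)\le P(y+s).
\end{equation}

\emph{Negative errors.} For $l\ge0$, the function $y\mapsto P(y)-\frac12P(y+l)-\frac12P(y-l)$ is nonpositive for $y\le0$. It increases on $[0,l]$, and decreases afterwards because $f$ is convex. Its maximum is $P(l)-\frac12P(2l)$, which increases with $l$. By \eqref{eq:Ps} and \eqref{eq:U},
\[
 -D(x)\le\sqrt b+2U(b)-U(4b)=\{2-\sqrt2+o(1)\}c_*b^{1/4}.
\]
This is below $U(\delta)$ for small $\delta$.

\emph{Positive errors.} Put $\psi(y,l)=\frac12P(y+s+l)+\frac12P(y+s-l)-P(y)$ and $\Lambda(y,l)=\psi(0,l)-\psi(y,l)$. Then $\Lambda\ge0$, by monotonicity for $y\le0$ and by \eqref{eq:subadd} for $y\ge0$. By \eqref{eq:Ps},
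\begin{equation}\label{eq:loss}
 D(x)\le W(s)-\E\Lambda(Y,|L|),\qquad W(s)=\E P(s+2\sqrt{b-s}\,Z).
\end{equation}
If $s\ge b/2$, then \eqref{eq:subadd} gives $W(s)\le\sqrt b+U(5\delta/8)$, which is below $U(\delta)$ for small $\delta$.

Suppose that $s\le b/2$, and put $\sigma=2\sqrt{b-s}$. Differentiating $W(s)=\E\Phi\{(s-Z^2)/\sigma\}$ and substituting $Z=\sqrt\sigma w$ gives
\[
 \sigma^{3/2}W'(s)=\int_{\mathbb R}\phi(w^2-s/\sigma)\,(\sigma+2s/\sigma-2w^2)\,\phi(\sqrt\sigma w)\,dw.
\]
As $b\to0$, both $\sigma$ and $s/\sigma$ tend to zero uniformly on $0\le s\le b/2$. The integral then tends uniformly to $-2\phi(0)\int w^2\phi(w^2)\,dw<0$. For small $\delta$, it follows from this and \eqref{eq:U} that
\begin{equation}\label{eq:gain}
 W(s)\le W(0)=U(b)\le(1+\xi^2)^{1/4}U(\delta)\le U(\delta)+\xi^2b^{1/4}.
\end{equation}

If $\xi=0$, the proof is complete. Otherwise we show that the last term of \eqref{eq:loss} outweighs the last term of \eqref{eq:gain}. We claim that
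\begin{equation}\label{eq:Lambda}
 \Lambda(y,l)\ge y_0f(s+l)/8\qquad\text{if }0<y_0\le\min(l,|y|).
\end{equation}
For $y\le-y_0$, this follows from $\Lambda\ge\frac12\{P(s+l)-P(s+l-y_0)\}$. For $y\ge y_0$, apply \eqref{eq:subadd} with $w=s-l$ to get
\[
 \Lambda(y,l)\ge\frac12\int_0^{y_0}\{f(u)-f(u+s+l)\}\,du.
\]
On this range, $f(u+s+l)\le f(2u)\le f(u)/\sqrt2$ and $f(u)\ge f(s+l)$. This proves \eqref{eq:Lambda}.

Lemma~\ref{lem:analytic}(a) with $\eps=1/8$, applied to $(x-Y)/\xi$, gives $\Pr(|Y|<c_1\xi)\le1/8+2Cc_1$. Also $2b\le\Var(L)\le4b$. So for a small absolute $c_1>0$, the event
\[
 \{|Y|\ge c_1\xi,\ \ c_1\sqrt b\le|L|\le\sqrt b/c_1\}
\]
has probability at least $1/2$. On it, for small $b$, \eqref{eq:Lambda} applies with $y_0=c_1\xi\sqrt b$, and $f(s+|L|)$ is at least a constant times $b^{-1/4}$. Hence $\E\Lambda(Y,|L|)\ge c_2\xi b^{1/4}$, where $c_2>0$ is absolute and does not depend on $\xi_0$. Taking $\xi_0=\min(c_2,1/2)$ in \eqref{eq:loss} and \eqref{eq:gain} gives $D(x)\le U(\delta)$.
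\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact} for large $\delta$]
Put $a=\sqrt\delta\ge1$. In dimension one, with unit variance and signal $a$, we have $D(0)=\Pr(Z^2+2aZ\le0)=\Phi(2a)-1/2$. This is the required lower bound on $\overline d(\delta)$.

For the upper bound, take any model with $A=1$ and $\Delta=a^2$, and fix $x$. Write $\bm G=\bO^{1/2}\bm Z$ with $\bm Z$ standard normal. In an orthonormal basis that starts with $\bO^{1/2}\bth/a$, let
\[
 \bm Z=\begin{pmatrix}Z\\\bm Z'\end{pmatrix},\qquad
 \bO=\begin{pmatrix}\nu&\bm w^\top\\\bm w&\bO'\end{pmatrix},\qquad
 V=\bm w^\top\bm Z',\qquad Y=\bm Z'^\top\bO'\bm Z'-x.
\]
Then $2\bth^\top\bm G=2aZ$ and $T_0^*-x=\nu Z^2+2ZV+Y$, with $(V,Y)$ independent of $Z$. By the symmetry $\bm Z\mapsto-\bm Z$,
\[
 2D(x)=\Pr(0<T_0^*-x\le2a|Z|)-\Pr(-2a|Z|<T_0^*-x\le0).
\]
So $2|D(x)|\le1-\Pr(B)$, where $B=\{|T_0^*-x|>2a|Z|\}$. It suffices to prove $\Pr(B)\ge2\bar\Phi(2a)$ for large $a$.

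Put $\gamma=(\E Y^2)^{1/2}$. The cumulants in Lemma~\ref{lem:tail} show that $\E Y^4\le C\gamma^4$, and $\E V^2\le1$. By the Paley--Zygmund and Chebyshev inequalities, there is an absolute $C'$ such that $\{|Y|\ge\gamma/2,\ |V|\le C'\}$ has probability bounded below by a positive absolute constant. On this event, $B$ occurs if $|Z|<1$ and $(2a+1+2C')|Z|<\gamma/2$. Thus, for an absolute $c_3>0$,
\begin{equation}\label{eq:smallZ}
 \Pr(B,\,|Z|<1)\ge c_3\min(1,\gamma/a).
\end{equation}
For large $a$, this settles the case $\gamma\ge1/6$.

Let $\gamma<1/6$. We have $2\tr(\bO'^2)=\Var(Y)\le\gamma^2$. Positive semidefiniteness gives $\E V^2=\|\bm w\|^2\le\nu\|\bO'\|_{\mathrm{op}}\le\gamma$. Hence $1-\nu^2=2\|\bm w\|^2+\tr(\bO'^2)\le3\gamma$, and so $1\le1/\nu\le1+6\gamma$. Put
\[
 S=\max(1,\,2a-2V+|Y|)/\nu.
\]
If $Z>S$, then $Z>1$ and $T_0^*-x>Z(2a+|Y|)+Y\ge2aZ$, so $B$ occurs. Since $(1-2a+2V)_+\le(2V-1)_+\le V^2$, we have $\nu S\le2a-2V+|Y|+V^2$. Consequently
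\[
 \E S\le(2a+2\gamma)(1+6\gamma)\le2a+16a\gamma.
\]
By symmetry and the convexity of $\bar\Phi$ on $[0,\infty)$,
\[
 \Pr(B,\,|Z|>1)\ge2\E\bar\Phi(S)\ge2\bar\Phi(2a+16a\gamma)
 \ge2\bar\Phi(2a)-32a\gamma\phi(2a).
\]
Adding \eqref{eq:smallZ} gives $\Pr(B)\ge2\bar\Phi(2a)+\gamma\{c_3/a-32a\phi(2a)\}$. The term in braces is positive once $a$ exceeds an absolute constant.
\end{proof}

\end{document}
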